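# Duality in Discrete Programming without Separability: A Minimax Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas proved a duality theorem for a symmetric pair of nonlinear programs with discrete variables on both sides, assuming that the two groups of discrete variables do not interact. We replace this assumption by local ones. A function $H(x,u)$ on a product of two finite graphs is shown to have a saddle point if it is concave in $x$ and convex in $u$, in ordinal senses defined below, and if no $2\times2$ submatrix formed by neighboring points is cyclic.

For integer-valued functions that are M♮-concave in $x$ and L♮-convex in $u$, we obtain an exact criterion. Duality holds under all integer linear terms and all admissible bounds if and only if the mixed differences between neighbors are $0$ or $\pm1$. The matroid intersection theorem and the integer Fenchel duality theorems of Murota and of Murota and Tamura are bilinear cases of the minimax theorem. If $H$ satisfies its assumptions, is integer-valued, and is L♮-convex in $u$ on a box, a saddle point can be found in polynomial time, given a routine for maximizing in $x$ under bounds.

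## 1. Introduction

Balas [1] extended the symmetric dual programs of Dantzig, Eisenberg and Cottle [2] by restricting some primal and some dual variables to arbitrary sets. Once the continuous variables are eliminated, duality for his pair is an equation

$$\min_{u\in U}\max_{x\in X}H(x,u)=\max_{x\in X}\min_{u\in U}H(x,u).\tag{1}$$

His separability assumption makes $H$ the sum of a function of $x$ and a function of $u$. Later work on these programs, for instance [3], [4], retains an assumption of this kind. In continuous variables none is needed, since the theorems of von Neumann and Sion [5] allow any coupling of $x$ and $u$. The question left by [1] is what takes their place in discrete variables.

Two kinds of partial answer are known. The first consists of Edmonds' matroid intersection theorem [6] and the discrete Fenchel duality theorems of Murota [7] and of Murota and Tamura [8]. These prove (1) for kernels $f(x)+g(u)-ux$, whose coupling is bilinear. The second consists of theorems on matrix games, whose coupling is arbitrary. Shapley [9] proved (1) when every $2\times2$ submatrix has a saddle point, a condition on all pairs of points however distant. Radzik [10] gave criteria for matrices with unimodal rows and columns, that is, for one variable on each side.

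The present paper proves (1) for any number of variables, with no prescribed form for the coupling. It assumes discrete concavity and convexity and a $2\times2$ condition on neighboring points only (Theorem 1). To our knowledge no such theorem was available. For integer-valued M♮-concave, L♮-convex kernels we determine exactly how much coupling is compatible with duality for all integer data (Theorem 2). We also give a polynomial algorithm for the integer-valued case with L♮-convexity on a box (Theorem 3).

## 2. Symmetric Dual Programs with a Nonseparable Kernel

Let $X\subset\mathbb R^n$ and $U$ be finite nonempty sets. Let $K(x,y,u,v)$ be a function of $x\in X$, $u\in U$ and of real vectors $y,v$, differentiable in $y$ and $v$. Our $x,y,u,v$ are the $x^1,x^2,u^1,u^2$ of [1]. The programs of [1] are

$$\text{(P)}\qquad\min_u\ \max_{x,y,v}\ \{K-v\nabla_vK\mid\nabla_vK\ge0\},$$

$$\text{(D)}\qquad\max_x\ \min_{u,y,v}\ \{K-y\nabla_yK\mid\nabla_yK\le0\},$$

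where in both cases $x\in X$, $u\in U$ and $y,v\ge0$. Either of $y,v$ may be absent.

Let an undirected graph be given on each of $X$ and $U$. Adjacent points are called *neighbors*, and a set of pairwise adjacent points is a *clique*. A *section* of $X$ is a nonempty subset obtained by imposing lower and upper bounds on the coordinates. A *false maximum* of $f$ on a set $Y$ is a point of $Y$ that does not maximize $f$ over $Y$ but has no neighbor in $Y$ with a larger value. False minima are defined in the same way.

**Definition 1.** A function $f$ on $X$ is *stepwise concave* if, for every section $Y$:

(a) $f$ has no false maximum on $Y$;

(b) if $x$ and $x''$ maximize $f$ over $Y$ and $x_i\ne x''_i$, then some neighbor $x'\in Y$ of $x$ maximizes $f$ over $Y$ and has $x'_i\ne x_i$.

If (a) holds for $f(x)+cx$ for every vector $c$, then (b) holds for $f$: take $c=\pm\varepsilon e_i$ with $\varepsilon$ small, where $e_i$ is the $i$-th unit vector.

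**Definition 2.** A function $H$ on $X\times U$ is *clique convex* in $u$ if for all $u,u'\in U$ there is a clique $\sigma$ containing $u$ such that, for every $x\in X$,

$$H(x,u')<H(x,u)\ \Longrightarrow\ H(x,w)<H(x,u)\ \text{ for some }w\in\sigma .$$

One may think of $\sigma$ as the first simplex of a triangulation met on the way from $u$ to $u'$. Section 3 verifies these definitions for several standard classes of functions.

**Definition 3.** A $2\times2$ matrix is *cyclic* if, possibly after interchanging its rows, it has the form

$$\begin{pmatrix}p&q\\ r&s\end{pmatrix},\qquad p\ge q,\quad p\ge r,\quad s\ge q,\quad s\ge r,\tag{2}$$

with equality in at most one of the four inequalities.

Transposition and change of sign preserve cyclicity. The *mixed difference* of a matrix with entries arranged as in (2) is

$$\delta=(p-q)+(s-r)=(p-r)+(s-q).$$

The two expressions give the following facts.

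- If (2) holds with $p>r$ and $s>q$, then the matrix is cyclic.
- An integer matrix with $|\delta|\le1$ is never cyclic.

An *elementary rectangle* of $H$ is the matrix of its values on $\{x,x'\}\times\{u,u'\}$, where $x,x'$ are neighbors and $u,u'$ are neighbors.

**Lemma 1 (Common point).** Let $f_j$, $j\in J$, be a finite nonempty family of functions on a finite graph $Y$, none with a false maximum. Suppose that no matrix

$$\begin{pmatrix}f_k(x)&f_j(x)\\ f_k(x')&f_j(x')\end{pmatrix}\tag{3}$$

with $x,x'$ neighbors is cyclic. Put $t=\min_j\max_Yf_j$. Then there is $x\in Y$ with $f_j(x)\ge t$ for all $j$, and with $f_j(x)>t$ whenever $\max_Yf_j>t$.

*Proof.* Choose $x$ to maximize $\mu=\min_jf_j(x)$ and, subject to this, to minimize the number of indices with $f_j(x)=\mu$.

Suppose that $f_j(x)=\mu<\max_Yf_j$ for some $j$. Take a neighbor $x'$ with $f_j(x')>\mu$. Consider any $k$ with $f_k(x')<f_k(x)$. If $f_k(x')\le f_j(x')$, then (3) satisfies (2) with $p>r$ and $s>q$, and so is cyclic. Hence $f_k(x')>f_j(x')>\mu$.

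Thus every value that decreases from $x$ to $x'$ stays above $\mu$, while $f_j$ rises above $\mu$. This contradicts the choice of $x$.

It follows that $f_j(x)=\mu$ implies $\max_Yf_j=\mu$. In particular $t\le\mu$. Clearly $\mu\le t$, and both assertions follow. ∎

**Theorem 1.** Let $X$ and $U$ be finite. Assume that

1. For each $(x,u)$, the function $K$ is concave in $y$, convex in $v$, and has a saddle point on $y,v\ge0$. Denote the saddle value by $H(x,u)$. (If $y,v$ are absent, $H=K$.)
2. $H(\cdot,u)$ is stepwise concave for each $u$.
3. $H$ is clique convex in $u$.
4. No elementary rectangle of $H$ is cyclic.

Then there is a point $(\bar x,\bar y,\bar u,\bar v)$ with the following properties.

**I. Common optimum.** It is optimal for both P and D, and the two optimal values are equal.

**II. Complementarity.** At this point $\bar y\nabla_yK=0$ and $\bar v\nabla_vK=0$.

**III. Saddle point.** $H(x,\bar u)\le H(\bar x,\bar u)\le H(\bar x,u)$ for all $x\in X$ and $u\in U$.

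We first compare this with Theorem 1 of [1]. If $K$ is separable, assumptions 2–4 hold with complete graphs on $X$ and $U$ (Section 3.1). Assumption 1 replaces the Hessian condition of [1]. It is imposed for every $(x,u)$ and serves only to eliminate $y$ and $v$. The sets in [1] may be infinite; we treat infinite sets for integer data in Corollary 1. Without separability one can no longer say that *every* optimal solution of P solves D, because a best reply to $\bar u$ need not be optimal in D.

Assumptions 2–4 involve only comparisons between values of $H$, as do the quasiconcavity assumptions of Sion's theorem. Since the duality is involutory, they may also be imposed on $-H$ with the roles of $x$ and $u$ exchanged.

**Proof of the Theorem.** For a section $Y$ put

$$\varphi_Y(u)=\max_{x\in Y}H(x,u),\qquad z(Y)=\min_{u\in U}\varphi_Y(u).$$

By assumptions 2 and 4, Lemma 1 applies on $Y$ to the functions $H(\cdot,w)$, $w\in\sigma$, for any clique $\sigma$ of $U$.

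*Step 1. The function $\varphi_Y$ has no false minimum on $U$.*

Suppose that $\varphi_Y(u')<\varphi_Y(u)$, but that $\varphi_Y(w)\ge\varphi_Y(u)$ for all neighbors $w$ of $u$. Let $\sigma$ be the clique given by Definition 2. Lemma 1 gives $x\in Y$ with $H(x,w)\ge\varphi_Y(u)$ for all $w\in\sigma$. In particular,

$$H(x,u)=\varphi_Y(u)>\varphi_Y(u')\ge H(x,u').$$

Yet no $w\in\sigma$ has $H(x,w)<H(x,u)$. This contradicts Definition 2.

Now let $Y$ have more than one point. Choose a coordinate $x_i$ that is not constant on $Y$. Form $Y_0$ by deleting the points where $x_i$ is largest, and $Y_1$ by deleting those where it is smallest. These are smaller sections, possibly overlapping, whose union is $Y$. Write $\varphi_0,\varphi_1$ for $\varphi_{Y_0},\varphi_{Y_1}$.

*Step 2. If $u,u'$ are neighbors, then the matrix*

$$\begin{pmatrix}p&q\\ r&s\end{pmatrix}=\begin{pmatrix}\varphi_0(u)&\varphi_0(u')\\ \varphi_1(u)&\varphi_1(u')\end{pmatrix}$$

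*is not cyclic.*

Suppose it is. The argument below is symmetric in $Y_0,Y_1$ and in $u,u'$, so we may assume that (2) holds and that $p\le s$. If $s=q$, then also $p=q$, which gives two equalities in (2). Hence $s>q$, and likewise $s>r$.

We have $\varphi_Y(u)=p$ and $\varphi_Y(u')=s$. Lemma 1, for the clique $\{u,u'\}$, gives $x\in Y$ with

$$H(x,u)=p,\qquad H(x,u')\ge p,$$

the last inequality being strict if $s>p$. If $s>p$, then $H(x,u')>p\ge q$. If $s=p$, then $H(x,u')\ge s>q$. In either case $H(x,u')>\varphi_0(u')$, so $x\notin Y_0$.

Thus $x\in Y_1$, and $r\ge H(x,u)=p$. So $r=p$, and this is the one equality allowed in (2). Consequently $p>q$ and $s>p$, and therefore $H(x,u')>p$.

Since $\varphi_0(u)=p$, some maximizer of $H(\cdot,u)$ over $Y$ lies in $Y_0$. Its $i$-th coordinate differs from $x_i$, which is the value deleted in forming $Y_0$. By Definition 1(b), $x$ has a neighbor $x'\in Y_0$ with $H(x',u)=p$. Moreover $H(x',u')\le q<p$. Altogether,

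$$H(x',u')<H(x',u)=H(x,u)<H(x,u').$$

The elementary rectangle with rows $x',x$ and columns $u,u'$ is therefore cyclic, contrary to assumption 4.

*Step 3. For every section $Y$,*

$$z(Y)=\max_{x\in Y}\min_{u\in U}H(x,u).\tag{4}$$

This is clear if $Y$ is a single point. Otherwise form $Y_0,Y_1$ as above. By Steps 1 and 2, Lemma 1 applies on the graph $U$ to the two functions $-\varphi_0,-\varphi_1$. It gives one point $u$ at which both $\varphi_0$ and $\varphi_1$ are at most $\max\{z(Y_0),z(Y_1)\}$. Since $\varphi_Y=\max\{\varphi_0,\varphi_1\}$, we obtain

$$z(Y)=\max\{z(Y_0),z(Y_1)\}.$$

Induction on the size of $Y$ proves (4).

Take $Y=X$, and let $\bar u$ and $\bar x$ attain the two sides of (4). This proves III.

*Step 4. The continuous variables.*

Fix $(x,u)$, omit them from the notation, and let $(\hat y,\hat v)$ be a saddle point as in assumption 1. If $(y,v)$ is feasible for P, convexity in $v$ gives

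$$K(y,v)-v\nabla_vK(y,v)\le K(y,v)+(\hat v-v)\nabla_vK(y,v)\le K(y,\hat v)\le H(x,u).$$

At $(\hat y,\hat v)$ the first-order conditions are

$$\nabla_vK\ge0,\qquad\hat v\nabla_vK=0,\qquad\nabla_yK\le0,\qquad\hat y\nabla_yK=0.$$

So the maximum over $y,v$ in P is $H(x,u)$, and it is attained at $(\hat y,\hat v)$. By symmetry the same is true of the minimum over $y,v$ in D. The values of P and D are thus the two sides of (1). Choosing $(\bar y,\bar v)$ to be a saddle point belonging to $(\bar x,\bar u)$ gives I and II. ∎

**Corollary 1.** Let $X\subset\mathbb Z^n$ and $U\subset\mathbb Z^m$ be nonempty and possibly infinite, each point having finitely many neighbors. Let $H$ be integer-valued. Suppose that, for all large integers $\alpha,\beta$, it satisfies assumptions 2–4 on $X_\alpha\times U_\beta$, where $X_\alpha=X\cap[-\alpha,\alpha]^n$ and $U_\beta=U\cap[-\beta,\beta]^m$. If $\inf_u\sup_xH$ or $\sup_x\inf_uH$ is finite, then $H$ has a saddle point on $X\times U$.

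*Proof.* Suppose $z=\inf_u\sup_xH$ is finite. By integrality it is attained at some $\bar u$. Choose a large $\beta$ such that $U_\beta$ contains $\bar u$ and its neighbors. Each $u\in U_\beta$ admits an $x$ with $H(x,u)\ge z$. Choose a large $\alpha$ such that $X_\alpha$ contains one such $x$ for each of them.

The min-max over $X_\alpha\times U_\beta$ is then $z$. Theorem 1 gives $\bar x$ with $H(\bar x,u)\ge z=H(\bar x,\bar u)$ on $U_\beta$. So no neighbor of $\bar u$ lowers $H(\bar x,\cdot)$. By assumption 3 on larger truncations, no point of $U$ does. Hence $(\bar x,\bar u)$ is a saddle point.

The other case is symmetric, with Definition 1(a) used in the last step. ∎

Two natural weakenings of the hypotheses fail.

**Example 1.** Assumption 4 cannot be replaced by the requirement that every elementary rectangle have a saddle point. Let $X=\{0,1\}$ and $U=\{0,1\}^2$, with distinct comparable points as neighbors, and let $H=(2x-1)(u_1-u_2)$. Assumption 2 is clear, and assumption 3 holds by Section 3.3. Every elementary rectangle has a zero column, and its other column is zero or $\pm(1,-1)$, so it has a saddle point. But the min-max is $0$ and the max-min is $-1$.

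**Example 2.** Assumption 3 cannot be replaced by stepwise concavity of $-H(x,\cdot)$. Let $X=U=\{0,1\}^3$, with neighbors differing in one coordinate. Let $H=\sum x_i+\sum u_j-uAx$, where $A$ is the vertex-edge incidence matrix of a triangle. Then $H$ is affine in each argument, and $|\delta|\le1$ on all elementary rectangles. But the min-max is $2$ and the max-min is $1$.

## 3. Special Cases

We now specify the graphs and the kernel. From here on we work directly with $H$.

### 3.1. Arbitrary finite sets

If both graphs are complete, assumptions 2 and 3 hold for every $H$. A cyclic matrix has either two rows or two columns that are strictly ordered in opposite ways. Hence assumption 4 holds for $H=\Psi(f(x),g(u))$ whenever $\Psi$ is nondecreasing in each argument. This covers the separable kernels of [1] on finite sets, and products of nonnegative factors.

A $2\times2$ matrix with distinct entries is cyclic exactly when it has no saddle point. So we also recover Shapley's theorem [9] for matrices with distinct entries. His theorem allows ties as well, but Example 1 shows that this part of it does not carry over to general graphs.

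### 3.2. M♮-concave, L♮-convex kernels

We recall the definitions from [7].

A function $f$ on $X\subset\mathbb Z^n$, taken to be $-\infty$ elsewhere, is *M♮-concave* if it has the following property. For $x,x''\in X$ with $x_i\ne x''_i$, there is a vector $d=\pm e_i$ or $d=\pm(e_i-e_j)$, $j\neq i$, such that $x+d$ and $x''-d$ lie in the box spanned by $x$ and $x''$, and

$$f(x+d)+f(x''-d)\ge f(x)+f(x'').\tag{5}$$

Two points of $X$ are neighbors if they differ by a vector $\pm e_i$ or $e_i-e_j$.

A function $g$ on $U\subset\mathbb Z^m$, taken to be $+\infty$ elsewhere, is *L♮-convex* if

$$g(u)+g(u')\ge g\Big(\Big\lceil\frac{u+u'}2\Big\rceil\Big)+g\Big(\Big\lfloor\frac{u+u'}2\Big\rfloor\Big)$$

for all $u,u'$. Two distinct points of $U$ are neighbors if one exceeds the other by a 0–1 vector. The cliques are the vertex sets of the simplices of the standard (Freudenthal) triangulation.

We use the following facts from [7], Chapters 6 and 7.

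- Both classes are closed under adding linear functions. More generally, one may add separable concave functions in the first class and separable convex functions in the second.
- Both classes are closed under restriction by *admissible bounds*, if the domain remains nonempty. These are integer or infinite bounds on the $x_i$ and on $\sum x_i$ in the first class, and on the $u_j$ and the $u_j-u_k$ in the second.
- For L♮-convex $g$, the simplices with vertices in $U$ cover the convex hull of $U$. The function $\hat g$ that interpolates $g$ linearly on each simplex is convex.

**Lemma 2.** An M♮-concave function on a finite set is stepwise concave. If $H(x,\cdot)$ is L♮-convex on $U$ for every $x$, then $H$ is clique convex in $u$.

*Proof.* Inequality (5) implies that

$$f(x+d)>f(x),\quad\text{or}\quad f(x''-d)>f(x''),\quad\text{or both values are unchanged.}\tag{6}$$

If $x,x''$ maximize $f$ over a section, only the last alternative is possible. This gives Definition 1(b).

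If $x$ is not a maximizer over the section, choose in it a point $x''$ with $f(x'')>f(x)$ at least $\ell_1$-distance from $x$. The second and third alternatives in (6) would give a closer such point. So the first holds, which gives Definition 1(a).

For the second assertion, put $w=u+\varepsilon(u'-u)$ with $\varepsilon>0$ small. Then $w$ lies in a simplex $\sigma$ having $u$ as a vertex, and $\sigma$ does not depend on $x$. If $H(x,u')<H(x,u)$, convexity gives $\hat H(x,w)<H(x,u)$. The left side is an average of the values at the vertices of $\sigma$, so one of these is below $H(x,u)$. ∎

The first part used only (6), which defines the semistrictly quasi M♮-concave functions (see [11], where the absence of false maxima is also proved). Theorem 1 therefore applies to that larger class too.

**Theorem 2.** Let $X\subset\mathbb Z^n$ and $U\subset\mathbb Z^m$ be nonempty, finite or not. Let $H:X\times U\to\mathbb Z$ be M♮-concave in $x$ and L♮-convex in $u$. The following are equivalent.

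(i) Every elementary rectangle of $H$ has mixed difference $0$ or $\pm1$.

(ii) For all integer vectors $b,c$, and all nonempty $X'\subset X$, $U'\subset U$ defined by admissible bounds, the function $H(x,u)+cx+ub$ has a saddle point on $X'\times U'$ whenever its inf-sup or its sup-inf there is finite.

*Proof.* Linear terms do not change mixed differences. So if (i) holds, the perturbed function has no cyclic elementary rectangle. By Lemma 2 and the closure properties, it satisfies assumptions 2 and 3 on all nonempty truncations of $X'\times U'$. Corollary 1 gives (ii).

Conversely, suppose that the elementary rectangle on $\{x,x'\}\times\{u,u'\}$ has $\delta\ge2$, after interchanging $x$ and $x'$ if necessary. Both pairs can be cut out by admissible bounds. For $\{x,x'\}$, use the box it spans, and fix $\sum x_i$ if $x'-x=e_i-e_j$. For $\{u,u'\}$, use the box it spans, and fix the differences between the coordinates that change.

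Each of $x'-x$ and $u'-u$ has an entry $\pm1$. Hence $c(x'-x)$ and $(u'-u)b$ can be given any integer values. Up to an additive constant, we can thus turn the rectangle into

$$\begin{pmatrix}1&0\\0&\delta-1\end{pmatrix}.$$

Its max-min is $0$ and its min-max is $1$, so (ii) fails. ∎

**Remark.** With real $b,c$, any elementary rectangle with $\delta>0$ can be turned into $\frac\delta2$ times the identity matrix, which has no saddle point. So duality for all *real* linear terms and all admissible bounds forces $\delta=0$ throughout. As both graphs are connected, $H$ is then separable. Within this class, then, separability is unavoidable for real data, while for integer data exactly one unit of interaction is allowed on each elementary rectangle.

**Corollary 2.** Let $f$ be M♮-concave on $X\subset\mathbb Z^n$ and $g$ be L♮-convex on $U\subset\mathbb Z^n$, both integer-valued. Let each $k_i:\mathbb Z^2\to\mathbb Z$ be concave in its first argument and convex in its second, with

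$$k_i(a+1,b+1)-k_i(a+1,b)-k_i(a,b+1)+k_i(a,b)\in\{0,-1\}$$

for all integers $a,b$. Then $f(x)+g(u)+\sum_ik_i(x_i,u_i)$ has a saddle point whenever its inf-sup or its sup-inf is finite.

*Proof.* The kernel is M♮-concave in $x$ and L♮-convex in $u$. The mixed difference of an elementary rectangle is, up to sign, a difference of two numbers from $\{0,-1\}$. Apply Theorem 2. ∎

Take $k_i=-x_iu_i$ and $g(u)=\sup_x\{ux-h(x)\}$, where $-h$ is integer-valued and M♮-concave. By the conjugacy theorem ([7], Theorem 8.12), $g$ is L♮-convex and $\inf_u\{g(u)-ux\}=-h(x)$. Corollary 2 then reads

$$\sup_x\{f(x)-h(x)\}=\inf_u\Big\{g(u)+\sup_x\,[f(x)-ux]\Big\},$$

provided one side is finite. This is the integer form of Murota's Fenchel duality theorem ([7], Theorem 8.21).

### 3.3. Lattices and integrally convex kernels

Let $U$ be any finite lattice, not necessarily distributive, with distinct comparable elements as neighbors. Suppose that each $H(x,\cdot)$ is submodular. If $H(x,u')<H(x,u)$, then

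$$H(x,u\wedge u')+H(x,u\vee u')\le H(x,u)+H(x,u')<2H(x,u).$$

So Definition 2 holds with $\sigma=\{u\wedge u',\,u,\,u\vee u'\}$. Theorem 1 gives an intersection theorem for nonlinear constraints.

**Corollary 3.** Let $X$ be finite and $U$ a finite lattice. Let $H$ be stepwise concave in $x$ and submodular in $u$, with no cyclic elementary rectangle. If each of the inequalities $H(x,u)\ge t$, $u\in U$, has a solution in $X$, then they have a common solution.

For matroids on $E$ with rank functions $\rho_1,\rho_2$, let $X$ consist of the independent sets $I$ of the first, and $U$ of all subsets $S$ of $E$. Put $H(I,S)=\rho_2(S)+|I\setminus S|$. This is M♮-concave in $I$ and submodular in $S$, with $|\delta|\le1$. Equation (1) becomes Edmonds' formula

$$\min_S\{\rho_2(S)+\rho_1(E\setminus S)\}=\max_I\rho_2(I).$$

A kernel with nonlinear coupling is

$$H(I,S)=\rho(I\cup S)+c(I)+g(S),\qquad|I|=k,$$

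where $\rho$ is a matroid rank function, $c$ is an integer weight vector, and $g$ is integer-valued and submodular. It is M♮-concave in $I$ and submodular in $S$. The gain in rank from one element is $0$ or $1$ and does not increase with $S$, so again $|\delta|\le1$. Particular kernels of this kind can sometimes be brought to Fenchel form by adding variables, but Theorem 1 needs no such representation.

Next let $U\subset\mathbb Z^m$, with neighbors at $\ell_\infty$-distance $1$. A function on $U$ is *integrally convex* if its convex envelope, at each point $w$ of the convex hull of $U$, is attained by a convex combination of points $u\in U$ with $\|u-w\|_\infty<1$. These points form a clique. The argument of Lemma 2 shows that a kernel which is integrally convex in $u$ is clique convex. Integral convexity is preserved by restriction to integer boxes [7].

In particular, let $H=f(x)+g(u)-ux$ be integer-valued, with $g$ integrally convex and $f$ separable concave on an integer box $X$. Let neighbors in $X$ differ by a unit vector. Then assumption 2 holds by the observation after Definition 1, and $|\delta|\le1$. Corollary 1, with $f$ the concave conjugate of a given separable concave function, is the duality theorem of Murota and Tamura ([8], Theorem 1.1).

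### 3.4. Integer programs with nonlinear constraints

Consider the Lagrangian kernel $f(x)-uF(x)$, which is treated in Section 3.3 of [1]. There, separability prevents a discrete multiplier from being attached to a constraint that depends on the discrete variables. Here all variables and all multipliers are discrete.

**Corollary 4.** Let $X$ be finite, and let $f:X\to\mathbb Z$ and $F:X\to\mathbb Z^m$. Assume that $f-uF$ is stepwise concave for each $u\in\mathbb Z^m_+$. Assume also that the vectors $F(x')-F(x)$, for neighbors $x,x'$, are columns of a totally unimodular matrix $A$. If $F(x)\le0$ is solvable in $X$, then

$$\max\{f(x)\mid x\in X,\ F(x)\le0\}=\min_{u\in\mathbb Z^m_+}\max_{x\in X}\{f(x)-uF(x)\},$$

and optimal solutions satisfy $\bar uF(\bar x)=0$.

*Proof.* Take an integer $R>\max f-\min f$, and put $U=\{0,\dots,R\}^m$ and $H=f-uF$. Call distinct $u,u'$ neighbors if all entries of $(u-u')A$ are $0$ or $\pm1$. Then $|\delta|\le1$ on elementary rectangles.

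Given $u,u'$, put $w=u+\varepsilon(u'-u)$ with $\varepsilon>0$ small. The polytope

$$\{\xi\in[0,R]^m\mid\lfloor wA\rfloor\le\xi A\le\lceil wA\rceil\}$$

contains $u$ and $w$. Its constraint matrix is totally unimodular, so its vertices are integer [12]. Its integer points form a clique containing $u$, and $w$ is a convex combination of them. Since $H$ is affine in $u$, it is clique convex.

Theorem 1 gives a saddle point $(\bar x,\bar u)$. Now

$$\min_{u\in U}H(x,u)=f(x)-R\sum_j\max\{F_j(x),0\}.$$

By the choice of $R$, the point $\bar x$ is feasible and $f(\bar x)=\max_xH(x,\bar u)$. Finally, $f(x)\le f(x)-uF(x)$ for feasible $x$ and $u\ge0$. This gives the equality of the optima and the complementarity relation. ∎

For affine $f$ and $F$ on a box, this is the familiar duality for totally unimodular programs. The corollary asks for total unimodularity only of the increments of $F$.

## 4. Computation of a Saddle Point

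Even when $H$ is L♮-convex in $u$, assumptions 2–4 do not make $\varphi_X$ L♮-convex. For example, on the graphs of Example 1, let $H(0,u)=u_1+u_2$ and $H(1,u)=3(u_1+u_2)-3$. Then $\varphi_X$ takes the values $0,1,1,3$ and is not submodular. The algorithms for L♮-convex minimization therefore do not apply directly. Instead we use Lemma 1 to produce separating hyperplanes.

**Theorem 3.** Let $X\subset\{0,\dots,R\}^n$, and let $U$ be the set of integer points of a box in $[0,R]^m$. Let $H$ be integer-valued with $|H|\le W$ and L♮-convex in $u$. Let it satisfy assumptions 2 and 4, with neighbors in $U$ as in Section 3.2. Suppose we have oracles that

- evaluate $H$;
- given $u$ and a box $B$, maximize $H(\cdot,u)$ over $X\cap B$ or report that this set is empty.

Then a saddle point can be found in oracle time polynomial in $n$, $m$, $\log(R+1)$ and $\log(W+1)$. If $H$ is M♮-concave in $x$, the second oracle can be replaced by a membership test for $X$ and one point of $X$.

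*Proof.* After deleting constant coordinates, we may assume that the convex hull $C$ of $U$ is a full-dimensional box. For a section $Y$ and a nonempty $T\subset U$, put $z(Y,T)=\min_{u\in T}\varphi_Y(u)$. If $T$ is a clique or $T=U$, then Lemma 1 or (4), respectively, gives

$$z(Y,T)=\max_{x\in Y}\min_{u\in T}H(x,u).\tag{7}$$

So if the box defining $Y$ is halved along a coordinate, one half keeps the value $z(Y,T)$. Hence $O(n\log(R+1))$ evaluations of $z(\cdot,T)$ locate an $x$ attaining (7). A clique $T$ has at most $m+1$ points, so for a clique each evaluation takes at most $m+1$ maximizations.

We next decide, for given $Y$ and an integer $t\in[-W,W]$, whether $z(Y,U)\le t$. Let

$$Q=\{w\in C\mid\hat H(x,w)\le t\ \text{ for all }x\in Y\}.$$

On $C$, the convex function $\hat H(x,\cdot)$ is the maximum of its affine pieces. Their slopes are integers of absolute value at most $2W$, and their constant terms are integers of absolute value at most $W+2mRW$. So $Q$ is a polytope described by inequalities of polynomial length. For such a polytope, the ellipsoid method with a separation oracle finds a point or proves emptiness in polynomial time ([13], Theorem 6.4.1).

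We answer a query $w$ as follows. If $w\notin C$, return a violated bound. Otherwise find, by sorting fractional parts, an $m$-simplex of the triangulation of $C$ containing $w$. Let $\sigma$ be its vertex set.

- If $z(Y,\sigma)\le t$, we have found $u\in U$ with $\varphi_Y(u)\le t$, and we stop.
- If $z(Y,\sigma)>t$, use (7) to find $x\in Y$ with $H(x,u)>t$ for all $u\in\sigma$. The affine piece of $\hat H(x,\cdot)$ on this simplex exceeds $t$ at $w$ and is at most $t$ on $Q$. Return this inequality.

Until we stop, every answer is a correct separation, so the run has polynomial length. If the method outputs a point of $Q$, we submit that point as a query, and the first alternative must occur. If it declares $Q$ empty, then $z(Y,U)>t$.

Bisection on $t$ now computes $z(Y,U)$ and a minimizing $u$. For $Y=X$ this gives $\bar u$. Halving with $T=U$ then gives $\bar x$.

For the last assertion, subtract from $H(\cdot,u)$ the $\ell_1$-distance to the integer box $B$, multiplied by $2W+1$. The result is M♮-concave. If $X\cap B$ is nonempty, its maximizers are those of $H(\cdot,u)$ on $X\cap B$. An M♮-concave function with bounded domain can be maximized in polynomial time from its values and one point of the domain ([14]; see [11], Corollary 2.8). ∎

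Without assumption 4, even deciding whether a saddle point exists is NP-hard. Let $X=\{0,1,2\}$, $U=\{0,1\}^m$ and $H=(x-1)(au-\beta)$, with positive integers $a_j$ and an integer $0\le\beta\le\sum a_j$. The max-min is $0$ and the min-max is $\min_u|au-\beta|$. So a saddle point exists exactly when the subset-sum equation $au=\beta$ is solvable.

We close with some related work. The reduction to two functions in Step 3 is in the spirit of Komiya's proof of Sion's theorem [15]. The splitting on one coordinate resembles the deletion–contraction proof of the matroid intersection theorem ([16], Chapter 41). Assumption 4 plays a role similar to that of the direction-preserving condition in discrete fixed point theorems [17]. Discrete Lagrange and Kuhn–Tucker theorems based on M♮-convexity are given in [7] and [18]. For kernels that are submodular in a discrete variable and concave in a continuous one, [19] shows that pure saddle points can fail to exist and turns to mixed strategies.
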